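# A Short Route to Early-Exit Guarantees – Turnpikes and One Entropy Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

An early-exit network stops its forward pass once an intermediate prediction is confident enough. Püttschneider, Heilig, Fischer and Faulwasser recently proved that joint training induces a turnpike in such networks. As a consequence, a suitable confidence threshold stops every training sample within a bounded number of exits and never releases a wrong prediction early, whatever the depth of the network. We give a short, self-contained proof of this theorem under the same assumptions, with explicit constants. One elementary inequality treats the entropy and the maximum softmax probability together and replaces two extremal problems on the probability simplex. We also verify the underlying loss decay assumption for fully connected ReLU ResNets by repeating a single residual block.

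## 1 Introduction

Many inputs to a deep classifier are decided long before the last layer. Intermediate output heads, first used to supervise hidden layers (Lee et al., 2015), allow such inputs to leave the network early (Teerapittayanon et al., 2016). This saves computation and counteracts *overthinking* (Kaya et al., 2019). The heads are commonly trained together with the backbone by minimizing a weighted sum of their losses.

Püttschneider et al. (2026), abbreviated PHFF below, study this sum as the objective of an optimal control problem. They first show that only boundedly many heads have a large training loss (their Theorem 3.2). Their analysis culminates in a guarantee of *bounded and correct early-exiting* for the two usual confidence criteria (their Theorem 3.3). The first result is a brief comparison argument, and the work lies in passing from it to the second.

That passage occupies their Theorems E.7–E.15, and we know of no other proof. It establishes a separate turnpike for each criterion and converts repeatedly between dataset averages and single samples. It also solves a constrained entropy maximization and a constrained entropy minimization, both by majorization and Schur-concavity.

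These steps can be avoided. If $p$ is a prediction over $C$ classes with entropy $\mathcal H(p)$ and cross-entropy loss $\ell$, then

$$
1-\max_c p_c\;\le\;\mathcal H(p)\;\le\;2\sqrt{C\ell}. \tag{1}
$$

Joint training bounds the sum of $\ell$ over all heads and all samples. The right inequality then limits the number of uncertain predictions. The left inequality reduces correctness to the fact that two class probabilities sum to at most one. This note provides:

- A proof of bounded and correct early-exiting for both criteria at once, whose only inequalities are $\log s\le s-1$ and Cauchy–Schwarz.
- Explicit constants that bound the uncertain predictions over the whole dataset. The entropy and maximum softmax probability turnpikes follow as by-products.
- A direct verification of the loss decay assumption that needs no memorization theorem for deep networks.

## 2 Preliminaries

This section fixes the setting, which is that of PHFF. All logarithms are natural.

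### 2.1 ResNets with Early Exits

The training data are $D$ pairs $(x^{(i)},y^{(i)})$ with labels in $\{1,\dots,C\}$, where $C\ge2$. A ResNet of depth $N$ has early exits at a set $\mathcal K_{\mathcal O}\subseteq\{0,\dots,N-1\}$ and its final output at $N$. We write $\mathcal K=\mathcal K_{\mathcal O}\cup\{N\}$. The network computes

$$
x_0^{(i)}=\mathcal V(x^{(i)}),\qquad
x_{k+1}^{(i)}=\mathcal S_k(x_k^{(i)})+\mathcal F_k(x_k^{(i)}),\qquad
\hat y_k^{(i)}=\mathcal O_k(x_k^{(i)})\in\mathbb R^C\quad(k\in\mathcal K).
$$

The input block $\mathcal V$, the skip connections $\mathcal S_k$, the residual terms $\mathcal F_k$ and the heads $\mathcal O_k$ depend on parameters $\mathbf w$. The state dimension may vary with $k$. The predictions, sample losses and training losses are

$$
p_k^{(i)}=\operatorname{softmax}(\hat y_k^{(i)}),\qquad
\ell_k^{(i)}=-\log\,[p_k^{(i)}]_{y^{(i)}}\ge0,\qquad
\mathcal L_k=\frac1D\sum_{i=1}^D\ell_k^{(i)}.
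$$

The *exit criterion* $\phi$ is either the entropy $\mathcal H(p)=-\sum_c p_c\log p_c$ or the complement $1-\max_c p_c$ of the maximum softmax probability. Given a threshold $T>0$, sample $i$ leaves the network at depth

$$
k^{(i)}=\min\big(\{k\in\mathcal K_{\mathcal O}\mid \phi(p_k^{(i)})\le T\}\cup\{N\}\big).
$$

Let $\operatorname{seq}(\mathcal K)_j$ denote the $j$-th smallest element of $\mathcal K$, or $N$ if $j>\#\mathcal K$.

### 2.2 Joint Training and Turnpikes

Fix $0<\gamma\le1$ and $0\le\delta<\infty$. The joint training objective is

$$
J_N(\mathbf w)=\gamma\sum_{k\in\mathcal K_{\mathcal O}}\mathcal L_k+\mathcal L_N,
$$

and $\mathbf w$ is *$\delta$-suboptimal* if $J_N(\mathbf w)\le\inf_{\mathbf w'}J_N(\mathbf w')+\delta$. In control terms, the early-exit losses are stage costs and $N$ is the horizon. A nonnegative quantity attached to the heads has a *turnpike* if, for each positive level, the number of heads exceeding that level is bounded uniformly in $N$, in $\mathcal K_{\mathcal O}$ and in the $\delta$-suboptimal parameters.

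## 3 From Joint Training to Early-Exit Guarantees

Section 3.1 bounds the total loss, and Section 3.2 turns this bound into guarantees for inference. The statements are numbered as in PHFF. Appendix A contains the complete proofs.

### 3.1 The Loss Turnpike

The hypothesis is that one network with rapidly decaying loss exists.

**Assumption 3.1 (Exponential loss decay).** There are $\beta>0$, $\rho\in[0,1)$ and an infinite-depth ResNet with a head at every $k\ge0$ whose training losses satisfy $\tilde{\mathcal L}_k\le\beta\rho^k$.

As in PHFF, this network has the architecture being trained. Its first $N$ blocks and its heads in $\mathcal K$ thus form an admissible parameter choice for $J_N$. Theorem A.1 constructs such a network in the fully connected ReLU case. Define

$$
\bar J=\frac{\gamma\beta}{1-\rho}+\beta+\delta,\qquad B=\frac{D\bar J}{\gamma}.
$$

Neither constant depends on $N$, $\mathcal K_{\mathcal O}$ or $\mathbf w$.

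**Theorem 3.2 (Loss turnpike; PHFF).** *Under Assumption 3.1, every $\delta$-suboptimal $\mathbf w$ satisfies $J_N(\mathbf w)\le\bar J$ and*

$$
\#\{k\in\mathcal K\mid\mathcal L_k>\varepsilon\}\le\frac{\bar J}{\gamma\varepsilon}\qquad\text{for all }\varepsilon>0.
$$

For this step we keep the argument of PHFF, which compares $\mathbf w$ with the truncated network and fits in two displayed lines. The next result uses only the bound $J_N(\mathbf w)\le\bar J$.

### 3.2 Leaving the Network Early

**Theorem 3.3 (Bounded and correct early-exiting).** *Let Assumption 3.1 hold, let $\mathbf w$ be $\delta$-suboptimal, and let $\phi$ be either exit criterion. For $T>0$, put $\kappa=\lfloor 4CB/T^2\rfloor$.*

*(i) At most $\kappa$ pairs $(k,i)\in\mathcal K\times\{1,\dots,D\}$ satisfy $\phi(p_k^{(i)})>T$. In particular, for every sample $i$,*

$$
\#\{k\in\mathcal K\mid\phi(p_k^{(i)})>T\}\le\kappa
\qquad\text{and}\qquad
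k^{(i)}\le\operatorname{seq}(\mathcal K)_{\kappa+1}.
$$

*(ii) If $T<e^{-B}$ and $\phi(p_k^{(i)})\le T$ for some $k\in\mathcal K$, then $y^{(i)}$ is the unique most probable class of $p_k^{(i)}$.*

*Proof sketch.* The losses $\ell_k^{(i)}$ sum to at most $B$. By (1), the squared uncertainties sum to at most $4CB$, which gives (i). Every label also receives probability at least $e^{-B}$. By (1), a wrong prediction therefore has uncertainty at least $e^{-B}$, which gives (ii). Appendix A.2 has the details. ∎

The choice $T=e^{-B}/2$ yields all assertions of Theorem 3.3 of PHFF. The same pair $(T,\kappa)$ serves both criteria, all depths and all exit placements. For exits at $0,M,2M,\dots$, the depth bound gives $k^{(i)}\le\kappa M$.

## 4 Related Work

**Turnpikes in Deep Learning.** Stage costs in the training of neural ODEs were studied by Esteve et al. (2020). For ResNets, Faulwasser et al. (2024) bound the optimal cost through exponential reachability and then count the expensive layers. This is the standard argument behind Theorem 3.2. Püttschneider and Faulwasser (2024) treat the cross-entropy with smoothed labels. The early-exit guarantees are due to PHFF. So is the observation that a loss bound keeps the probability of a wrong class away from one (their Theorem E.13). Our proof makes this observation serve the entropy criterion as well.

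**Entropy and Error Probability.** Relations between these quantities go back to Fano's inequality; see Feder and Merhav (1994) and Ho and Verdú (2010) for sharp forms. The proof of (1) starts from the familiar ordering of the Tsallis (1988) entropies of orders $2$, $1$ and $1/2$. We do not regard (1) as a new fact about entropy. The contribution is that this coarse estimate suffices for the full theorem.

**Memorization.** To verify Assumption 3.1, PHFF embed the memorizing ResNet of Hardt and Ma (2017) in a wider one. They then append blocks with exponentially growing states and estimate ratios of successive losses (their Theorems E.3 and E.4). We instead take the triangular interpolation of Zhang et al. (2017, Theorem 1), whose short proof we include, and apply it in every block.

## 5 Conclusion

Bounded and correct early-exiting follows from a bound on the total loss and one pointwise inequality. The argument applies unchanged to any criterion lying between the two ends of (1), such as the Gini index $1-\sum_c p_c^2$. The architecture enters only through $\bar J$, so extending the theorem to other backbones amounts to bounding their optimal joint objective uniformly in the depth.

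## Overview of Appendix

- Appendix A: Complete proofs
- Appendix B: By-products and refinements, not needed for the main results
- Appendix C: Scope and limitations

## A Proofs of the Turnpike and Exit Guarantees

*Proof of Theorem 3.2.* We use $\gamma\le1$ and then compare $\mathbf w$ with the truncation of the network in Assumption 3.1:

$$
\gamma\sum_{k\in\mathcal K}\mathcal L_k\;\le\;J_N(\mathbf w)\;\le\;\gamma\sum_{k\in\mathcal K_{\mathcal O}}\beta\rho^k+\beta\rho^N+\delta\;\le\;\bar J. \tag{2}
$$

Since the losses are nonnegative,

$$
\varepsilon\cdot\#\{k\in\mathcal K\mid\mathcal L_k>\varepsilon\}\le\sum_{k\in\mathcal K}\mathcal L_k\le\bar J/\gamma. \qquad ∎
$$

### A.1 Loss Decay from One Repeated Block

This subsection shows that Assumption 3.1 can be met. It is independent of the proof of Theorem 3.3. The fully connected architecture of PHFF, with width $d$ and $\sigma(s)=\max\{0,s\}$, is

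$$
x_0=Ex,\qquad x_{k+1}=x_k+W_k\,\sigma(A_kx_k+b_k),\qquad \hat y_k=P_kx_k, \tag{3}
$$

where $x_k,b_k\in\mathbb R^d$, $A_k,W_k\in\mathbb R^{d\times d}$ and $P_k\in\mathbb R^{C\times d}$.

**Theorem A.1 (Exponential decay of the cross-entropy).** *If the inputs $x^{(i)}$ are pairwise distinct, then architecture (3) with $d=\max\{D,C+1\}$ satisfies Assumption 3.1 with $\beta=C-1$ and $\rho=1/e$.*

*Proof.* Choose a vector $v$ orthogonal to none of the finitely many differences $x^{(i)}-x^{(j)}$, $i\ne j$. Number the samples so that the values $t_i=v^\top x^{(i)}$ strictly increase, and pick $t_0<t_1$. The matrix $\big(\sigma(t_i-t_{j-1})\big)_{i,j=1}^D$ is lower triangular with positive diagonal, hence invertible. So there are $u_1,\dots,u_D\in\mathbb R^C$ such that

$$
g(t)=\sum_{j=1}^Du_j\,\sigma(t-t_{j-1})\qquad\text{satisfies}\qquad g(t_i)=\mathbf e_{y^{(i)}}\quad(i=1,\dots,D),
$$

where $\mathbf e_c$ is the $c$-th unit vector.

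Take the state $(z,t)\in\mathbb R^C\times\mathbb R$ and the input block $x\mapsto(0,v^\top x)$. Let every residual block be $(z,t)\mapsto(z+g(t),t)$, and let every head output $z$. This uses $C+1$ state coordinates and $D$ hidden units, so it has the form (3) after padding with zeros. As $t$ never changes, $\hat y_k^{(i)}=k\,\mathbf e_{y^{(i)}}$. Therefore

$$
\tilde{\mathcal L}_k=\log\big(1+(C-1)e^{-k}\big)\le(C-1)e^{-k}\qquad(k\ge0). \qquad ∎
$$

### A.2 Bounded and Correct Early-Exiting

**Lemma A.2 (Uncertainty and loss).** *For every probability vector $p\in(0,1)^C$ and every class $y$, inequality (1) holds with $\ell=-\log p_y$. Hence both criteria satisfy*

$$
0\le1-\max_cp_c\le\phi(p)\le2\sqrt{C\ell}.
$$

*Proof.* Applying $\log s\le s-1$ at $s=p_c$ and at $s=p_c^{-1/2}$ gives

$$
1-p_c\le-\log p_c\le2\big(p_c^{-1/2}-1\big).
$$

Multiply by $p_c$ and sum over $c$:

$$
1-\sum_cp_c^2\;\le\;\mathcal H(p)\;\le\;2\Big(\sum_c\sqrt{p_c}-1\Big).
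$$

On the left, $\sum_cp_c^2\le\max_cp_c$. On the right, we use $\sqrt{p_y}\le1$, Cauchy–Schwarz and $1-p_y\le\ell$ in turn:

$$
\sum_c\sqrt{p_c}-1\le\sum_{c\ne y}\sqrt{p_c}\le\sqrt{C(1-p_y)}\le\sqrt{C\ell}. \qquad ∎
$$

*Proof of Theorem 3.3.* Multiplying (2) by $D/\gamma$ gives

$$
\sum_{k\in\mathcal K}\sum_{i=1}^D\ell_k^{(i)}\le B. \tag{4}
$$

(i) By Lemma A.2 and (4),

$$
T^2\cdot\#\{(k,i)\mid\phi(p_k^{(i)})>T\}\le\sum_{k,i}\phi(p_k^{(i)})^2\le4CB.
$$

So there are at most $\kappa$ such pairs. If $\#\mathcal K>\kappa$, each sample therefore meets the threshold at one of the first $\kappa+1$ heads. Otherwise $\operatorname{seq}(\mathcal K)_{\kappa+1}=N$. The depth bound holds in both cases.

(ii) Write $p=p_k^{(i)}$ and $y=y^{(i)}$. By (4), $p_y\ge e^{-B}$. If a class $c\ne y$ had maximal probability, Lemma A.2 would give

$$
\phi(p)\ge1-p_c\ge p_y\ge e^{-B}>T,
$$

contrary to $\phi(p)\le T$. ∎

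## B By-Products and Refinements

**The remaining turnpikes.** By Theorem 3.3(i), at most $\kappa$ heads have any sample with $\phi>T$. In particular, at most $\kappa$ heads have average entropy above $T$. This gives the maximum softmax probability and entropy turnpikes (PHFF, Theorems E.11 and E.9). A misclassified pair has $p_y\le1/2$, so its loss is at least $\log2$. By (4), at most $B/\log2$ heads make any training error, which gives the accuracy turnpike (their Theorem E.6).

**A larger entropy threshold.** The threshold in Theorem E.12 of PHFF can also be obtained without majorization. Let $h(q)=-q\log q-(1-q)\log(1-q)$. Since $p_c\le1-p_y$ for $c\ne y$, we have $\mathcal H(p)\ge h(p_y)$. A misclassified pair has $e^{-B}\le p_y\le1/2$, which is impossible if $B<\log2$. Otherwise $\mathcal H(p)\ge h(e^{-B})$, because $h$ increases on $(0,1/2]$. For the entropy, part (ii) thus holds for every $T<h(e^{-B})$.

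**A smaller exit bound.** Let $0<T<1$. If $1-\max_cp_c>T$, then $\ell>-\log(1-T)\ge T$. For this criterion, (4) allows $\kappa=\lfloor B/T\rfloor$.

For the entropy, put $\eta=T/(2C)$. The inequality $\log s\le s-1$ gives $p_y\log(1/p_y)\le1-p_y$ and $p_c\log(\eta/p_c)\le\eta-p_c$ for $c\ne y$. Adding these yields

$$
\mathcal H(p)\le(1-p_y)\log(1/\eta)+(C-1)\eta\le\ell\log(2C/T)+T/2.
$$

Hence $\mathcal H(p)>T$ forces $\ell>T/(2\log(2C/T))$, and (4) allows $\kappa=\lfloor(2B/T)\log(2C/T)\rfloor$.

**A narrower network.** Width $C+1$ suffices in Theorem A.1, with different constants. Trading width for depth, as Zhang et al. (2017) also do, let each block add just one summand of $g$, in cyclic order. After $k=mD+r$ blocks, with $0\le r<D$, the logits equal $m\,\mathbf e_{y^{(i)}}$ plus a partial sum of $g(t_i)$. Let $R$ bound the absolute entries of these finitely many partial sums. The label logit exceeds every other logit by at least $m-2R$, so

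$$
\tilde{\mathcal L}_k\le(C-1)e^{2R-m}\le(C-1)e^{2R+1}e^{-k/D}.
$$

## C Scope and Limitations

The simplifications concern Theorem 3.3 and the verification of Assumption 3.1. The proof of Theorem 3.2 is included for completeness, and no novelty is claimed for it. We do not revisit the separate leaving-arc result of PHFF (their Theorem E.1), on which neither theorem depends.

As in the original work, the guarantees apply to the training data and to parameters within a fixed $\delta$ of the optimal objective value. In both proofs the certified threshold is exponentially small in $B$. It establishes independence of the network depth and is not intended as a practical choice.
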